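# The Best Regression Approximation in Pseudodistance to a Log-Concave Law: Unique for γ ≤ 4/5, Not Always for γ ≥ 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pseudodistance based Information Criterion compares normal linear regression models through a pseudodistance of order γ. Its derivation assumes that the candidate model is correct. We ask whether a misspecified candidate, with intercept and unknown scale, still has a single best approximation. Suppose that the covariates and the response have a joint log-concave density. For 0 < γ ≤ 4/5 and any number of covariates, we prove that the population discrepancy has exactly one stationary point, which is a nondegenerate global minimum. If the density is also centrally symmetric, the stationary point is unique for every γ > 0. In contrast, an explicit log-concave law in the plane has at least two best approximations for every γ ≥ 5/3. For fits over compact parameter sets, the asymptotic bias of the fitted discrepancy is of order 1/n when γ ≤ 4/5, but of order 1/√n in this example. The exact threshold between 4/5 and 5/3 is left open.

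**Keywords:** model selection; minimum pseudodistance estimation; misspecification; log-concave distributions

## 1. Introduction

Criteria of Akaike type estimate the discrepancy between the true law and a fitted candidate model. Toma, Karagrigoriou and Trentou [1] built a robust criterion of this kind, the Pseudodistance based Information Criterion (PIC), from the pseudodistances of [2–4], also known as γ-divergences. They suggest orders γ below 0.5 and use γ ≤ 0.3 in their experiments. Their expansions are taken around the true parameter, so the candidate is assumed correct. The criterion is then applied to all subsets of the covariates, and in general a subset defines a misspecified model.

The usual theory for misspecified candidates [5] needs a well-defined, nondegenerate limit for the estimator. For least squares this follows from convexity. The pseudodistance is not convex in the parameters, and nonconvex criteria can have several minima [6,7]. The positive results known to us require a correct linear model with independent symmetric errors [8], or symmetry of the distribution [9].

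In the present paper we ask whether log-concavity of the data is enough. This assumption suits variable selection, because every subset of the covariates inherits it. It allows skewness, heteroscedasticity and a nonlinear regression function. The answer depends on γ. It is positive for γ ≤ 4/5, which covers the orders used in [1], and negative for γ ≥ 5/3. For centrally symmetric log-concave laws it is positive for every γ.

The closest earlier work lies in convex geometry. The (B)-theorem [10] gives log-concavity of the Gaussian measure of a symmetric convex set under dilations. It fails for planar cones [11], and Ammari [12] recovered it without symmetry by taking translations into account. A change of slope is a shear rather than a dilation, so these results do not apply to it. In the symmetric case we treat shears by the theorem of Busemann and Ball [13,14]. Our counterexample was suggested by Brehm's nonconvex cross-section bodies [15].

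The main new tool is a variance inequality for planar laws that are strongly log-concave in one direction only. Its proof builds on the moment map estimates of Chen and Klartag [16] and Letwin [17], and on the duality method of [10,18]. A direct use of Letwin's sharp inequality for quadratic forms gives uniqueness for γ < 1/4. We reach 4/5 by keeping the curvature term that is discarded in [16,17], and by using the curvature again in an anisotropic duality argument.

Section 2 sets out the framework, and Section 3 states the uniqueness results and the counterexample. Section 4 applies them to model selection. All proofs are in Appendix A.

## 2. Minimum Pseudodistance Estimators in Regression

Let $Z=(X,Y)$, where $X\in\mathbb R^p$, $p\ge1$, contains the covariates of one candidate model. We consider two conditions.

**(C1)** $Z$ has a log-concave density on $\mathbb R^{p+1}$.

**(C2)** $Z-z_0$ and $z_0-Z$ have the same law for some $z_0$.

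Marginals and convolutions of log-concave densities are log-concave [19]. Hence each condition holds for all candidates as soon as it holds for the full model.

The candidate is $Y=\alpha+\beta^tX+e$, where $e$ has the centered normal density $\phi_\sigma$ with standard deviation $\sigma$. The parameter $\theta=(\alpha,\beta,\sigma)$ ranges over $\Theta=\mathbb R^{p+1}\times(0,\infty)$, of dimension $d=p+2$. Following [1] (Equation (38)), the discrepancy of order $\gamma>0$ is

$$W_\theta=\frac1{\gamma+1}\ln\int\phi_\sigma^{\gamma+1}(e)\,de-\frac1\gamma\ln E\big[\phi_\sigma^\gamma(Y-\alpha-\beta^tX)\big].\tag{1}$$

We call its global minimizers *best approximations* and denote their set by $\Theta_*$.

It is convenient to put

$$\tau=\frac{\gamma}{\gamma+1},\qquad \eta=(\eta_0,\eta_X,\eta_Y)=\frac{\sqrt\gamma}{\sigma}(-\alpha,-\beta,1),\qquad u=\eta_0+\eta_X^tX+\eta_YY.$$

The map $\theta\mapsto\eta$ is a diffeomorphism onto the half-space $\eta_Y>0$, and we use both coordinate systems. For a constant $c_\gamma$,

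$$W_\theta=c_\gamma-\frac1\gamma\ln E[h(Z,\theta)],\qquad h(Z,\theta)=\eta_Y^{\tau}e^{-u^2/2}.\tag{2}$$

Given independent copies $Z_1,\dots,Z_n$ of $Z$, let $Q_\theta$ be obtained from (2) by replacing the expectation with the sample mean. This function is unbounded below, as one sees by fitting one observation exactly and letting $\sigma\to0$ (see also [7]). We therefore fix a compact set $K\subset\Theta$ whose interior contains $\Theta_*$, and let $\widehat\theta_n$ be a measurable minimizer of $Q_\theta$ on $K$. PIC is $Q_{\widehat\theta_n}$ plus a deterministic penalty of order $1/n$. The following lemma shows that such a set $K$ exists.

**Lemma 1.** *Under (C1), for every $\gamma>0$, the function $W_\theta$ is smooth and has compact sublevel sets. In particular, $\Theta_*$ is nonempty and compact.*

## 3. Uniqueness of the Best Approximation

### 3.1. The Hessian of the Discrepancy

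For fixed $\theta$, let $\nu$ be the law of $Z$ reweighted by $e^{-u^2/2}/E[e^{-u^2/2}]$. To a direction $v=(v_0,v_X,v_Y)$ in the coordinates $\eta$ we associate the variable $L=v_0+v_X^tX+v_YY$.

**Lemma 2.** *Under (C1), at any stationary point of $W_\theta$ we have $E_\nu[u]=0$ and $E_\nu[u^2]=\tau$. The Hessian $M$ with respect to $\eta$ satisfies there*

$$\gamma\,v^tMv=\|L\|^2-\operatorname{Var}_\nu(uL),\qquad \|L\|^2:=E_\nu[L^2]+\frac{(E_\nu[uL])^2}{\tau}.\tag{3}$$

Only the joint law of $u$ and $L$ enters (3). This is why the results below do not depend on the number of covariates.

### 3.2. The Case of General Log-Concave Laws

**Proposition 1.** *Let $(u,x)$ be a centered random vector in $\mathbb R^2$ with density $e^{-u^2/2}g(u,x)$, where $g$ is integrable and log-concave. Write $\tau=E[u^2]$. For all $a\in\mathbb R$ and $0<k\le1$,*

$$\operatorname{Var}\big(u(a+x)\big)\le a^2+\Big[(1-k)^2(1-\tau)+4k\tau+\frac{(1-k)^4}{4k}\Big]E[x^2]+4k\,(E[ux])^2.\tag{4}$$

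For $a=0$ and $k=1$, this is the inequality of [17] for the quadratic form $ux$. For $k=1/3$, the bracket equals $16/27+8\tau/9$. It is at most $80/81$ when $\tau\le4/9$, which corresponds to $\gamma\le4/5$. This leads to our main result.

**Theorem 1.** *Assume (C1) and $0<\gamma\le4/5$. Then:*

*(a) $W_\theta$ has exactly one stationary point $\theta_*$ in $\Theta$. It is the global minimizer, and the gradient flow of $W_\theta$ converges to it from every starting point.*

*(b) At $\theta_*$, for every direction $v$,*

$$\gamma\,v^tMv\ge\frac{\|L\|^2}{570}\qquad\text{and}\qquad\operatorname{Var}_\nu(uL)\le5\tau\|L\|^2.\tag{5}$$

*In particular, the Hessian is positive definite.*

### 3.3. The Case of Symmetric Laws

**Theorem 2.** *Under (C1) and (C2), for every $\gamma>0$, the function $W_\theta$ has exactly one stationary point, and this point is its global minimizer.*

### 3.4. A Law with Several Best Approximations

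Let $E_1,E_2$ be independent standard exponential variables and put

$$X=E_1-E_2,\qquad Y=E_1+E_2.\tag{6}$$

The density $\frac12e^{-y}\mathbf 1\{|x|<y\}$ is log-concave and invariant under $x\mapsto-x$, so $W_{(\alpha,\beta,\sigma)}=W_{(\alpha,-\beta,\sigma)}$. For $\gamma\le4/5$, Theorem 1 forces the best slope to be zero, as it is for least squares.

**Theorem 3.** *For the law (6) and every $\gamma\ge5/3$, no point with $\beta=0$ is a local minimizer of $W_\theta$. Consequently there are at least two best approximations, $(\alpha,\beta,\sigma)$ and $(\alpha,-\beta,\sigma)$, with $\beta\ne0$.*

## 4. Applications

### 4.1. The Penalty of a Misspecified Candidate

The penalty in PIC is meant to compensate for the difference $W_{\widehat\theta_n}-Q_{\widehat\theta_n}$. We measure its bias by the mean of a limit law, and make no claim about convergence of moments. Write

$$r_\theta=\frac{h(\cdot,\theta)}{E[h(Z,\theta)]},\qquad J=\frac{E[\dot h(Z,\theta_*)\dot h(Z,\theta_*)^t]}{\gamma^2(E[h(Z,\theta_*)])^2},$$

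where $\dot h$ is the gradient with respect to $\eta$.

**Proposition 2.** *Assume (C1) and $0<\gamma\le4/5$. Then:*

*(a) Almost surely, for all large $n$, the estimator $\widehat\theta_n$ is the only stationary point of $Q_\theta$ in $K$. Moreover, $\sqrt n(\widehat\eta_n-\eta_*)$ converges in distribution to $\mathcal N(0,M^{-1}JM^{-1})$.*

*(b) With the centered variable $S_n=\frac1n\sum_ir_{\theta_*}(Z_i)-1$, we have $W_{\widehat\theta_n}-Q_{\widehat\theta_n}=S_n/\gamma+B_n/n$, where $B_n$ converges in distribution to a variable $B$ with*

$$E[B]=\operatorname{tr}(M^{-1}J)-\frac1{2\gamma}\operatorname{Var}\big(r_{\theta_*}(Z)\big).\tag{7}$$

*(c) $\operatorname{tr}(M^{-1}J)\le Cd$ for an absolute constant $C$.*

Formula (7) has the form expected from [5] and from Proposition 3 of [1]. What is new is that it holds for every candidate under (C1) and $\gamma\le4/5$, with no assumption of uniqueness or nondegeneracy. By (c), no log-concave misspecification can raise the required penalty above a fixed multiple of $d/n$.

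### 4.2. An Example Where the Expansion Fails

**Proposition 3.** *Consider the law (6) and $\gamma\ge5/3$. Then:*

*(a) Fit the model without $X$ over any fixed compact set. Every criterion of the form $Q_{\widehat\theta_n}+o(1)$ prefers the model with $X$, with probability tending to one.*

*(b) For the model with $X$, the variable $\sqrt n\,(W_{\widehat\theta_n}-Q_{\widehat\theta_n})$ converges in distribution to $\gamma^{-1}\max_{\theta\in\Theta_*}\mathbb G(\theta)$. Here $\mathbb G$ is the centered Gaussian process with the covariance of $r_\theta(Z)$. The limit has a strictly positive mean.*

Thus the criterion selects a covariate whose sign carries no information about $Y$, and no penalty of order $1/n$ removes the bias. Limits of the type in (b) are familiar in stochastic programming [20].

## 5. Conclusions

For log-concave data and $\gamma\le4/5$, every candidate regression has a single nondegenerate best approximation. The expansion behind PIC then extends to misspecified candidates, with the penalty given by (7). Uniqueness holds for all orders under central symmetry, and can fail without it for every $\gamma\ge5/3$. We have not determined the exact order at which failure first becomes possible.

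## Appendix A

**Proof of Lemma 1.** On compact parameter sets, the derivatives of $h$ are bounded by polynomials in $Z$. A log-concave law has all moments, so $W_\theta$ is smooth.

A log-concave density on the line with standard deviation $s$ is bounded by $1/s$ ([21], Lemma 5.5). Hence

$$E[e^{-u^2/2}]\le\min\{1,\sqrt{2\pi}/\operatorname{sd}(u)\}.\tag{A1}$$

Also $\operatorname{sd}(u)\ge c\,|(\eta_X,\eta_Y)|$ for some $c>0$. Since $0<\tau<1$, on the set $\{E[h]\ge\varepsilon\}$ the vector $(\eta_X,\eta_Y)$ is bounded and $\eta_Y$ is bounded away from zero. By dominated convergence, $\eta_0$ is bounded there too. This set is therefore compact. □

**Proof of Lemma 2.** Put $b=v_Y/\eta_Y$. Along the line $\eta+tv$, the function $\gamma W$ equals, up to a constant,

$$-\tau\ln(1+tb)-\ln E[e^{-(u+tL)^2/2}].$$

Its first two derivatives at $t=0$ are

$$E_\nu[uL]-\tau b\qquad\text{and}\qquad\tau b^2+E_\nu[L^2]-\operatorname{Var}_\nu(uL).$$

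At a stationary point, $E_\nu[uL]=\tau b$ for all $v$, which gives (3). The choices $L=1$ and $L=u$ give the two moments of $u$. □

**Proof of Proposition 1.** *Step 1: reduction to a regular law.* Convolve $g$ with the normal density of covariance $j^{-2}I$ and restrict it to the disc of radius $j$. Then multiply by $e^{-u^2/2}$, normalize and center. By dominated convergence, the moments of the resulting laws converge to those of $(u,x)$ as $j\to\infty$. Both sides of (4) are continuous in the moments and homogeneous of degree two in $(a,x)$.

We may therefore assume that $z=(z_1,z_2)=(u,x)$ is centered, with density $e^{-V}$ on an open ellipse $\Omega$, where $V$ is smooth on $\mathbb R^2$ and

$$\nabla^2V\succeq e_1e_1^t,\qquad \Sigma:=\operatorname{Cov}(z)=\begin{pmatrix}\tau&c\\c&\tau\end{pmatrix},\qquad c=E[ux].\tag{A2}$$

*Step 2: the moment map.* We use the following known facts about such a law. There is a smooth convex function $\psi$ on $\mathbb R^2$ whose gradient is a diffeomorphism onto $\Omega$ and carries the density $e^{-\psi}$ to the law of $z$. The matrix field $H=\nabla^2\psi\circ(\nabla\psi)^{-1}$ is positive definite and bounded [22]. It is a Stein kernel ([23]; [16], Equation (23)): for $f$ smooth on $\overline\Omega$,

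$$E[z_if]=\sum_jE[H_{ij}\,\partial_jf].\tag{A3}$$

In particular $E[H]=\Sigma$. Put $N=E[\operatorname{tr}H^2]$ and $A=E[\operatorname{tr}(H^3\nabla^2V)]$. With $(\psi^{ab})=(\nabla^2\psi)^{-1}$ and summation over repeated indices, put

$$D=\int\psi^{ab}\psi_{aij}\psi_{bij}\,e^{-\psi},\qquad D'=\int\psi_{ij}\psi^{ab}\psi^{lm}\psi_{ali}\psi_{bmj}\,e^{-\psi}.$$

These quantities are finite and satisfy

$$N=A+D+D',\qquad D'\ge D\ge N-\operatorname{tr}\Sigma^2.\tag{A4}$$

For $\Sigma=I$, these are Lemmas 3.3–3.5 of [16]. In general they are Equations (2.11), (2.12) and (2.16) of [17], applied to $\Sigma^{-1/2}z$ with the matrix $B=\Sigma$.

From (A4) we get $N+A\le2\operatorname{tr}\Sigma^2=4\tau^2+4c^2$. We now bound $A$ from below. Let $y=E[H_{12}^2]$, so that $E[(H^2)_{11}]=E[H_{11}^2]+y\ge\tau^2+y$. By (A2) and the Cauchy–Schwarz inequality for $H^{1/2}e_1$ and $H^{3/2}e_1$,

$$A\ge E[(H^3)_{11}]\ge\frac{(E[(H^2)_{11}])^2}{E[H_{11}]}\ge\frac{(\tau^2+y)^2}{\tau}.$$

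Therefore

$$N\le4\tau^2+4c^2-\frac{(\tau^2+y)^2}{\tau}.\tag{A5}$$

*Step 3: duality.* Let $f=u(a+x)$ and, with subscripts denoting derivatives,

$$\mathcal L\varphi=\varphi_{11}-V_1\varphi_1+k(\varphi_{22}-V_2\varphi_2).$$

In the coordinates $(u,x/\sqrt k)$, this is the usual weighted Laplacian on an ellipse. Let $\varphi$, smooth on $\overline\Omega$, solve $-\mathcal L\varphi=f-E[f]$ with the Neumann condition in those coordinates. Integration by parts gives

$$\operatorname{Var}(f)=E[(\mathcal L\varphi)^2]=E[(a+x)\varphi_1+ku\varphi_2].\tag{A6}$$

In the same coordinates, the weighted Reilly formula [24] writes $E[(\mathcal L\varphi)^2]$ as $E[\operatorname{tr}(\nabla^2\varphi)^2+\nabla\varphi^t\nabla^2V\nabla\varphi]$ plus a boundary term, which is nonnegative on a convex domain. Returning to $(u,x)$ and using (A2),

$$E[(\mathcal L\varphi)^2]\ge E[\varphi_{11}^2+2k\varphi_{12}^2+k^2\varphi_{22}^2+\varphi_1^2].\tag{A7}$$

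By (A3),

$$E[x\varphi_1+u\varphi_2]=E[H_{12}\varphi_{11}+(H_{11}+H_{22})\varphi_{12}+H_{12}\varphi_{22}].$$

Split $a+x=(a+(1-k)x)+kx$ in (A6), and subtract (A7) from twice (A6). This yields

$$\begin{aligned}\operatorname{Var}(f)\le{}&E\big[2(a+(1-k)x)\varphi_1-\varphi_1^2\big]+E\big[2kH_{12}\varphi_{11}-\varphi_{11}^2\big]\\&+2k\,E\big[(H_{11}+H_{22})\varphi_{12}-\varphi_{12}^2\big]+E\big[2kH_{12}\varphi_{22}-k^2\varphi_{22}^2\big].\end{aligned}$$

Maximize each bracket pointwise in the derivative of $\varphi$ that it contains. Then use $(H_{11}+H_{22})^2\le2(H_{11}^2+H_{22}^2)$:

$$\begin{aligned}\operatorname{Var}(f)&\le a^2+(1-k)^2\tau+(1+k^2)y+\tfrac k2E[(H_{11}+H_{22})^2]\\&\le a^2+(1-k)^2(\tau+y)+kN.\end{aligned}$$

*Step 4: conclusion.* Insert (A5) and write $s=\tau^2+y$:

$$\operatorname{Var}(f)\le a^2+(1-k)^2(\tau-\tau^2)+4k\tau^2+4kc^2+\Big[(1-k)^2s-\frac{ks^2}{\tau}\Big].$$

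The last bracket is at most $\tau(1-k)^4/(4k)$. Since $E[x^2]=\tau$, this is (4). □

**Proof of Theorem 1.** We first prove (5) at an arbitrary stationary point. Here $\tau\le4/9$. Write $L=a+x$ with $a=E_\nu[L]$, so that $\|L\|^2=a^2+\|x\|^2$.

If the linear parts of $u$ and $x$ are linearly independent, then $(u,x)$ has a log-concave density under the law of $Z$. By Lemma 2, its law under $\nu$ then satisfies the assumptions of Proposition 1. Such directions $v$ are dense, so (4) holds for all $v$ by continuity.

Let $\Delta=\|L\|^2-\operatorname{Var}_\nu(uL)=\gamma\,v^tMv$. Taking $k=1/3$ in (4), and noting that $4/3\le80/(81\tau)$, we get

$$\operatorname{Var}_\nu(uL)\le a^2+\tfrac{80}{81}\|x\|^2.$$

Hence $\|x\|^2\le81\Delta$. The same bound with $a=0$ and the triangle inequality give

$$\operatorname{Var}_\nu(uL)\le(|a|\sqrt\tau+\|x\|)^2\le\tfrac23a^2+3\|x\|^2.$$

Thus $a^2\le3\Delta+6\|x\|^2\le489\Delta$, and $\|L\|^2\le570\Delta$. Taking instead $k=1$ and $a=0$ in (4) gives $\operatorname{Var}_\nu(ux)\le4\tau\|x\|^2$. Therefore

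$$\operatorname{Var}_\nu(uL)\le\tau(|a|+2\|x\|)^2\le5\tau\|L\|^2.$$

This proves (5).

Every stationary point is thus a nondegenerate local minimum, and has an open basin of attraction for the gradient flow. By Lemma 1, each trajectory stays in a compact set. It therefore has a stationary limit point, and so converges to that point. The basins form a partition of the connected set $\Theta$ into nonempty open sets, so there is exactly one. Its stationary point must be the global minimizer, which exists by Lemma 1. □

**Proof of Theorem 2.** We may take $z_0=0$. The convolution of a nonzero integrable log-concave function on $\mathbb R$ with a normal density is strictly log-concave. Indeed, it is log-concave, analytic and integrable, so its logarithm cannot be affine on an interval.

Put $w=(\eta_X,\eta_Y)$. The function $\eta_0\mapsto E[e^{-(\eta_0+w^tZ)^2/2}]$ is even and strictly log-concave. Hence $\eta_0=0$ at every stationary point of $W$, and it remains to study $\Psi(w)/\eta_Y^\tau$, where

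$$\Psi(w)=1/E[e^{-(w^tZ)^2/2}].$$

The Busemann–Ball theorem [13,14] states that if $U$ has an even log-concave density, then the reciprocal of the density of $\xi^tU$ at zero is a norm in $\xi$. Apply it to $U=(Z,G)$, with $G$ standard normal and independent of $Z$. At $\xi=(w,1)$ this norm equals $\sqrt{2\pi}\,\Psi(w)$, so $\Psi$ is convex.

Let $\kappa$ be the value of $\Psi/\eta_Y^\tau$ at a stationary point. The convex function $\Psi-\kappa\eta_Y^\tau$ vanishes there together with its gradient, so it is nonnegative. Thus every stationary point is a global minimizer.

Suppose that $w_0\ne w_1$ are minimizers. Then $\Psi-\kappa\eta_Y^\tau$ vanishes on the segment joining them. By strict concavity of $\eta_Y^\tau$, both $\eta_Y$ and $\Psi$ are constant on this segment. We exclude this by examining equality in Busemann's argument.

Let $f$ be the density of $(w_0^tZ+G,\,(w_0-w_1)^tZ)$. It is even and log-concave, and the interior of its support is a strip $\mathbb R\times(-R,R)$ with $R\le\infty$. On that strip it is positive, continuous and strictly log-concave in the first variable. Constancy of $\Psi$ means that

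$$I(t)=\int_0^Rf(tx,x)\,dx$$

has the same value $I$ for all $t\in[0,1]$. For $i=0,1$ and $0<r<I$, define $x_i(r)$ by $\int_0^{x_i}f(ix,x)\,dx=r$, so that $x_i'=1/f(ix_i,x_i)$. Set $\lambda=x_0/(x_0+x_1)$ and $\bar x=2x_0x_1/(x_0+x_1)$. Then

$$(\bar x/2,\bar x)=(1-\lambda)(0,x_0)+\lambda(x_1,x_1),\qquad \bar x'=2\big[(1-\lambda)^2x_0'+\lambda^2x_1'\big].$$

Log-concavity and the weighted arithmetic–geometric mean inequality give

$$f(\bar x/2,\bar x)\,\bar x'\ge2\lambda^\lambda(1-\lambda)^{1-\lambda}\ge1.$$

If $\lambda\ne1/2$, the second inequality is strict. If $\lambda=1/2$, then $x_0=x_1$ and the first is strict. Integration over $r$ gives $I(1/2)>I$, a contradiction. □

**Proof of Theorem 3.** Let $(\alpha,0,\sigma)$ be stationary. Put $s=\sigma/\sqrt\gamma$, $w=Y/s$, $c=\alpha/s$ and $m=c-s$, so that $u=w-c$. Under $\nu$, the density of $w$ is proportional to $we^{-(w-m)^2/2}$ on $(0,\infty)$, and $X$ given $Y$ is uniform on $(-Y,Y)$. By Lemma 2, $w$ has mean $c$ and variance $\tau$.

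For arbitrary real $m$, let $I_j=\int_0^\infty w^je^{-(w-m)^2/2}dw$. Then $I_{j+1}=mI_j+jI_{j-1}$ for $j\ge1$. Regard the mean $c$, the difference $s=c-m$ and the variance $T$ of the above density as functions of $m$. The recursion and the identity $c'=T$ give

$$s=I_0/I_1,\qquad T=2-sc,\qquad s'=T-1,\qquad sT'=(1-T)(2-T)-s^2T.\tag{A8}$$

Since $s$ is the mean of $1/w$, we have $s'=\operatorname{Cov}(w,1/w)<0$. Hence $0<T<1$.

In the direction $L=X$, formula (3) gives $\gamma\,v^tMv=-s^2\Lambda/3$, where

$$\begin{aligned}\Lambda&=\frac{I_5-2cI_4+(c^2-1)I_3}{I_1}=(s^2+3)(c^2+T)-3c(s+c)\\&=T^2+2T-2+s^2T.\end{aligned}\tag{A9}$$

As $\gamma\ge5/3$ means $\tau\ge5/8$, it suffices to prove that $T(m)\ge5/8$ implies $\Lambda(m)>0$.

First, $T$ is strictly increasing. At a zero of $T'$, (A8) gives $(sT')'=2sT(1-T)>0$. So if $T'(m_0)\le0$, then $T'<0$ on $(-\infty,m_0)$. This is impossible, because $T>0$ and $T(m)\to0$ as $m\to-\infty$.

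Next, $1/s=m+\phi(m)/\Phi(m)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. At $m=1.02$ we have $0.2371<\phi<0.2372$ and $0.8461<\Phi<0.8462$. Hence, at this point,

$$0.7690<s<0.7692,\qquad0.6237<T<0.6243,\qquad\Lambda>0.005.$$

In particular, $T(m)\ge5/8$ forces $m>1.02$.

Finally, at a zero of $\Lambda$, Equations (A8) and (A9) give $s^2T=2-2T-T^2$ and $sT'=T(2T-1)$. Therefore

$$s\Lambda'=(2T+2+s^2)\,sT'-2s^2T(1-T)=3(4T-T^2-2),$$

which is positive for $0.6\le T<1$. Thus $\Lambda$ cannot have a first zero to the right of $1.02$, and it stays positive there. The last assertion of the theorem follows from Lemma 1 and the symmetry in $\beta$. □

**Proof of Proposition 2.** (a) By the uniform law of large numbers, almost surely $Q$ and its first two derivatives converge to those of $W$, uniformly on compact sets. By Theorem 1, there is a closed ball in $K$ around $\eta_*$ on which $\nabla^2W$ is positive definite. On the rest of $K$, both $|\nabla W|$ and $W-W_{\theta_*}$ are bounded away from zero.

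For large $n$, therefore, $Q$ is strictly convex on the ball, attains its minimum over $K$ inside the ball, and has no other stationary point in $K$. Consistency follows by shrinking the ball. Since $E[\dot h(Z,\theta_*)]=0$, the vector $\sqrt n\,\nabla Q_{\theta_*}$ converges in distribution to $\mathcal N(0,J)$. Moreover,

$$\delta_n:=\widehat\eta_n-\eta_*=-M^{-1}\nabla Q_{\theta_*}+o_P(n^{-1/2}).$$

(b) By Taylor's formula, each of $W_{\widehat\theta_n}-W_{\theta_*}$ and $Q_{\theta_*}-Q_{\widehat\theta_n}$ equals $\frac12\delta_n^tM\delta_n+o_P(1/n)$. Also $W_{\theta_*}-Q_{\theta_*}=\gamma^{-1}\ln(1+S_n)$. Adding these terms gives

$$B_n=n\,\delta_n^tM\delta_n-\frac{nS_n^2}{2\gamma}+o_P(1).$$

The joint central limit theorem for $\delta_n$ and $S_n$ yields (7).

(c) Let $\omega=E[e^{-u^2/2}]$ at $\theta_*$. Compare $\theta_*$ with the parameter for which $u$ is replaced by $\sqrt\gamma\,(u-E[u])/\operatorname{sd}(u)$. Minimality, Jensen's inequality and (A1) give

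$$\omega\ge\Big(\frac{\sqrt\gamma}{\operatorname{sd}(u)}\Big)^{\tau}e^{-\gamma/2}\ge\Big(\omega\sqrt{\frac{\gamma}{2\pi}}\Big)^{\tau}e^{-\gamma/2}.$$

Hence $\omega\ge(\gamma/2\pi)^{\gamma/2}e^{-\gamma(\gamma+1)/2}$. This bound decreases on $(0,4/5]$ and exceeds $1/5$ at $4/5$, so $r_{\theta_*}\le5$. By the proof of Lemma 2, $v^t\dot h=-h\,(uL-E_\nu[uL])$. Using (5) and $\tau\le\gamma$,

$$v^tJv=\gamma^{-2}E_\nu\big[r_{\theta_*}(uL-E_\nu[uL])^2\big]\le25\,\tau\gamma^{-2}\|L\|^2\le25\cdot570\;v^tMv.$$

This proves (c). □

**Proof of Proposition 3.** (a) By Theorem 3, the minimum of $W$ over a compact subset of $\{\beta=0\}$ is strictly larger than its minimum over $K$. The claim follows from the uniform convergence of $Q$ to $W$ on compact sets.

(b) The functions $r_\theta$, $\theta\in K$, are Lipschitz in $\theta$ with a square integrable constant. They thus form a Donsker class ([25], Example 19.7). Hence

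$$\Gamma_n(\theta):=\sqrt n\,(W_\theta-Q_\theta)=\frac{\sqrt n}{\gamma}\ln\Big(\frac1n\sum_{i=1}^nr_\theta(Z_i)\Big)$$

converges in distribution in $C(K)$ to $\mathbb G/\gamma$.

For $\theta\in\Theta_*$ we have $W_{\widehat\theta_n}\ge W_\theta$ and $Q_{\widehat\theta_n}\le Q_\theta$, so $\Gamma_n(\widehat\theta_n)\ge\max_{\Theta_*}\Gamma_n$. The distance from $\widehat\theta_n$ to $\Theta_*$ tends to zero, so asymptotic equicontinuity gives the reverse inequality up to $o_P(1)$. This proves the convergence.

Let $\theta_+$ and $\theta_-$ be two best approximations with opposite nonzero slopes. The variable $r_{\theta_+}(Z)-r_{\theta_-}(Z)$ is centered and not almost surely zero. Therefore

$$E\Big[\max_{\Theta_*}\mathbb G\Big]\ge\tfrac12E\big|\mathbb G(\theta_+)-\mathbb G(\theta_-)\big|>0.\qquad\square$$
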